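# The admissibility boundary for fully Bayesian spline smoothing under ensemble risk

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Speckman & Sun (2003) determined which inverse gamma-type priors give a proper posterior for smoothing splines and intrinsic autoregressive models. We ask when the posterior mean can be improved, and by how much, in mean squared error averaged over both the function and the noise. Suppose that the $k$th positive eigenvalue of the penalty grows like $k^{1/\beta}$, where $0<\beta<2$. For the infinite sequence model with known error variance, and for priors with regular tails, we give an integral test that is necessary and sufficient for admissibility. When $\beta<1$, the uniform prior on the effective degrees of freedom lies on the boundary. Beyond the boundary we construct a uniformly better estimator, and for inverse gamma-type priors a lower bound shows that its gain has the best possible order. For growing finite designs with power priors on two unknown variances, the same boundary holds asymptotically on bounded ranges of the signal-to-noise ratio. For cubic splines on quasi-uniform designs, the constant priors on the variances and on the standard deviations are both on the inadmissible side.

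*Some key words*: Admissibility; Degrees of freedom; Ensemble risk; Intrinsic autoregression; Noninformative prior; Spline smoothing; Variance component.

## 1. INTRODUCTION

A smoothing spline is a posterior mean under a partially improper Gaussian prior (Wahba, 1978). A fully Bayesian analysis also needs a prior for the error variance $\delta_0$ and the variance $\delta_1$ of the smooth component. Speckman & Sun (2003) treated splines and intrinsic autoregressions together, with independent priors

$$w_i(\delta_i)\propto\delta_i^{-a_i-1}\exp(-b_i/\delta_i)\quad(i=0,1),\tag{1}$$

and characterised the hyperparameters for which the posterior is proper. Many priors pass their test. They judged the choice among these to matter little, and reported good simulation results on the line for $a_0=a_1=-\frac12$, $b_0=b_1=0$. Our aim is to find out how far the resulting estimators can be improved.

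Admissibility is a standard criterion for choosing among priors with proper posteriors (Berger & Strawderman, 1996; Berger et al., 2005). That theory concerns finitely many fixed means. For exchangeable means centred at zero, it places the constant prior on the variance, $a_1=-1$, on the boundary (Brown, 1971). We use instead the ensemble risk of Efron & Morris (1973), which is the usual prediction error in a mixed model. Brown et al. (2011) and Maruyama et al. (2022) studied minimaxity for this risk, and Morris & Tang (2011) used it to support the constant prior. For smoothers, there are convergence rates for empirical Bayes methods (Serra & Krivobokova, 2017) and an oracle inequality with remainder of order $\delta_0$ for an aggregated estimator (Bellec & Yang, 2019). These results are too coarse to decide admissibility, which depends on smaller differences in risk.

We find that the boundary depends on the penalty. For splines of order $q$ in $d$ dimensions it is $a_1=-d/(2q)$, exactly in the infinite sequence model and asymptotically for growing quasi-uniform designs. This is the tail of the uniform prior on the effective degrees of freedom. Priors on that scale were proposed by Hodges & Sargent (2001) and Ventrucci & Rue (2016) on grounds of interpretability. Our integral test has the form suggested by the heuristics of Brown (1979) and by second-order admissibility theory (Ghosh & Sinha, 1981). Those arguments do not give an estimator that is better at every parameter value, and constructing one is the main step here.

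In § 2, we reduce the model to canonical form and prove a concentration bound for the smoothing parameter. The lower bound, the improved estimator and the admissibility criterion are given in § 3, first for known $\delta_0$ and then for two unknown variances. Computation and the limits of the results are discussed in § 4.

## 2. ENSEMBLE RISK FOR SMOOTHING SPLINES AND RELATED MODELS

### 2.1. Model and notation

Let $y_{ij}=z_i+\varepsilon_{ij}$ $(i=1,\ldots,n;\ j=1,\ldots,r_i)$, with independent $N(0,\delta_0)$ errors. Write $N=\sum r_i$ and $W=\mathrm{diag}(r_i)$. Let $\bar y$ be the vector of group means and SSE the within-group sum of squares. The partially informative normal prior for $z$ has density proportional to

$$\delta_1^{-m/2}\exp\{-z'Az/(2\delta_1)\},$$

where $A$ is nonnegative definite with rank $m=n-p$.

Let $\lambda_1\le\cdots\le\lambda_m$ be the positive eigenvalues of $W^{-1/2}AW^{-1/2}$, and let $x_1,\ldots,x_m$ be the coordinates of $\delta_0^{-1/2}W^{1/2}\bar y$ along the corresponding orthonormal eigenvectors. Define

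$$\tau=\frac{\delta_1}{\delta_0\lambda_1},\qquad\sigma_k=\frac{\lambda_1}{\lambda_k},\qquad v_k(\tau)=\frac1{1+\tau\sigma_k},\qquad s_k(\tau)=1-v_k(\tau).$$

Under the model, denoted by $P_\tau$, the $x_k$ are independent $N(0,1+\tau\sigma_k)$. In these coordinates the smoother that knows the signal-to-noise ratio $\tau$ is $S_\tau x$, where $S_\tau=\mathrm{diag}\{s_k(\tau)\}$.

We consider only estimators that are equivariant under adding an element of the null space of $A$ to the data. It is then best to leave the $p$ null-space coordinates of $\bar y$ unchanged, and we identify an estimator with its other $m$ coordinates $\tilde z$. Its squared error, summed over all $N$ observations, has expectation $\delta_0\{p+\mathrm{df}(\tau)+R(\tau,\tilde z)\}$, where

$$\mathrm{df}(\tau)=\sum_ks_k(\tau),\qquad R(\tau,\tilde z)=E_\tau\|\tilde z-S_\tau x\|^2 .$$

An estimator is *admissible* if no other has $R$ at most as large for all $\tau\ge0$ and smaller for some $\tau$.

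We allow $m=\infty$, which corresponds to observing the function continuously in white noise. The criterion is still $R$, even if $\mathrm{df}(\tau)$ is infinite. Along a sequence of designs with $m\to\infty$, we call $\hat z$ *asymptotically admissible* if

$$\limsup\ \sup_{\tau\le T}\{R(\tau,\tilde z)-R(\tau,\hat z)\}\le0\quad\text{for every }T\tag{2}$$

implies that $R(\tau,\tilde z)-R(\tau,\hat z)\to0$ for every $\tau$.

### 2.2. Conditions on the penalty and the prior

Until § 3.4, $\delta_0$ is known and $\tau$ has a possibly improper prior density $w$ that does not depend on $m$.

**Condition A.** For some $0<\beta<2$ and $c_0\ge1$, we have $c_0^{-1}k^{-1/\beta}\le\sigma_k\le c_0k^{-1/\beta}$ for all $k\le m$.

**Condition B.** The density $w$ is integrable on $(0,1)$. On $[1,\infty)$ it is positive and continuously differentiable, and $\tau w'(\tau)/w(\tau)$ is bounded.

If the ratios $r_i/r_j$ are bounded, Condition A holds uniformly in $n$ in the following cases.

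*Splines.* Consider smoothing or thin-plate splines of order $q>d/2$, on sufficiently dense quasi-uniform designs in a bounded Lipschitz domain of $\mathbb R^d$ with a uniform cone condition. Utreras (1988) showed that the $k$th positive eigenvalue, suitably normalised, lies between two constant multiples of $k^{2q/d}$. Thus $\beta=d/(2q)$.

*First-order intrinsic autoregressions.* On a lattice of side $l$ in $d\le3$ dimensions, the eigenvalues are $\sum_{i=1}^d4\sin^2\{\pi j_i/(2l)\}$, where $0\le j_i<l$. Thus $\beta=d/2$.

*The $p$th-difference prior,* IAR($p$). Adding a nonnegative definite matrix of rank $p$ to $A$ gives the circulant with eigenvalues $\{2\sin(\pi j/n)\}^{2p}$. Interlacing shows that the $k$th positive eigenvalue has order $(k/n)^{2p}$, apart from the lower bound at $k=1$. That bound follows on writing the $p$th difference as a product of first differences, each with least singular value of order $1/n$. Thus $\beta=1/(2p)$.

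The likelihood ratio of $P_\tau$ to $P_0$ is

$$L_\tau=\prod_kv_k(\tau)^{1/2}\exp\{\tfrac12s_k(\tau)x_k^2\}.$$

When $m=\infty$, the laws $P_\tau$ are equivalent because $\sum\sigma_k^2<\infty$. Both $\sum\sigma_k(x_k^2-1)$ and $\sum\sigma_k^2x_k^2$ converge almost surely, so $L_\tau$ is positive and continuously differentiable in $\tau$. The posterior and the posterior mean are

$$\Pi(dt)=Z^{-1}L_tw(t)\,dt,\qquad Z=\int_0^\infty L_tw(t)\,dt,\qquad\hat z=\int S_tx\,\Pi(dt).$$

### 2.3. Concentration of the posterior

Below, $c$, $C$ and $m_0$ are positive constants that may change from line to line. Unless indicated otherwise, they depend only on $\beta$, $c_0$ and $w$. We extend $E_\tau$ to include two independent draws $t,t'$ from $\Pi$. Put $\bar\tau=\max(\tau,1)$ and

$$\kappa=\kappa(\tau)=\min(m,\bar\tau^\beta),\qquad\Lambda=\Lambda(t,\tau)=\max(\bar t/\bar\tau,\bar\tau/\bar t),\qquad\rho=|t-\tau|/\bar\tau .$$

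Condition A gives

$$\sum_ks_k(\bar\tau)^2\le C\kappa,\qquad s_k(\bar\tau)\ge c\quad(k\le\kappa).\tag{3}$$

If $\beta<1$, then $\mathrm{df}(\bar\tau)$ also has the order of $\kappa$.

The variance ratio $\omega_k=v_k(\tau)/v_k(t)$ equals $1+(t-\tau)\sigma_kv_k(\tau)$. Since $\sigma_k\le1$,

$$v_k(t)\le2\Lambda v_k(\tau),\qquad s_k(t)\le\Lambda s_k(\bar\tau),\qquad\rho s_k(\bar\tau)\le|\omega_k-1|\le2\rho s_k(\bar\tau).\tag{4}$$

Call a positive function $F$ on $[1,\infty)$ *regular* if $F(t)\le C\Lambda(t,\tau)^CF(\tau)$ for all $t,\tau\ge1$. This holds whenever $\tau F'/F$ is bounded, and it is preserved by sums, products and powers. Both $w$ and $\kappa$ are regular.

We write $X=O_*\{F(\tau)\}$ if, for each $j$, the moment $E_\tau|X/F(\tau)|^j$ is bounded uniformly over $\tau\ge0$ and all sufficiently large $m\le\infty$. By Hölder's inequality, such statements can be multiplied. The variables $\xi_k^2=v_k(\tau)x_k^2$ are independent $\chi^2_1$ under $P_\tau$, so $\sum\alpha_k\xi_k^2=O_*(\sum\alpha_k)$ for nonrandom $\alpha_k\ge0$.

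**Lemma 1.** *Assume Conditions A and B.*

(i) *For $m\ge m_0$ the posterior is almost surely proper. Moreover, $\Lambda=O_*(1)$ and $\rho=O_*(\kappa^{-1/2})$.*

(ii) *If $\tau,\tau'\le T$ and $X$ is a statistic with values in $[0,1]$, then $E_\tau(X)\log\{1/E_{\tau'}(X)\}\le C_T$.*

**Proof.** Fix a large integer $j\le m$. The product of the first $j$ factors of $L_t$ is at most $C_j\bar t^{-j/2}\exp(\frac12\sum_{k\le j}x_k^2)$, and the product of the others has mean one under $P_0$. As $w$ grows at most polynomially, $Z<\infty$ almost surely.

Let $I_\tau=[\bar\tau,\bar\tau\{1+\kappa(\tau)^{-1/2}\}]$. Its prior mass $\mu_\tau$ has the order of $\bar\tau w(\bar\tau)\kappa^{-1/2}$ and is a regular function of $\bar\tau$. By Jensen's inequality,

$$Z^{-1/2}\le\mu_\tau^{-3/2}\int_{I_\tau}L_u^{-1/2}w(u)\,du .$$

The marginal density of $t$ under $E_\tau$ is $w(t)E_0(L_\tau L_t/Z)$. Apply the last bound once at $\tau$ and once at $t$, and then use Hölder's inequality with exponents $2,4,4$. With $H=E_0\{(L_\tau L_t)^{1/2}\}$, the density is at most

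$$\frac{w(t)H^{1/2}}{(\mu_\tau\mu_t)^{1/2}}\ \sup_{u\in I_\tau}\{E_0(L_\tau^3/L_u^2)\}^{1/4}\ \sup_{u\in I_t}\{E_0(L_t^3/L_u^2)\}^{1/4}.\tag{5}$$

A coordinate with variance ratio $\omega\ge1$ contributes the factor $\omega(3-2/\omega)^{-1/2}\le\exp\{C(\omega-1)^2\}$ to $E_0(L_\tau^3/L_u^2)$. On $I_\tau$ we have $0\le(u-\tau)/\bar\tau\le2\kappa^{-1/2}$. Hence both suprema are bounded, by (3) and (4).

Next, $H=\prod_k\{2\omega_k^{1/2}/(1+\omega_k)\}^{1/2}$, and every factor is at most one. Keeping the factors with $k\le\kappa$ gives

$$H\le\exp\{-c\kappa\min(1,\rho^2)\}.$$

For $k\le j$ we have $\max(\omega_k,1/\omega_k)\ge\sigma_j\Lambda/2$, so also $H\le C_j\Lambda^{-j/4}$. Insert the geometric mean of these two bounds in (5), and note that $\rho\le\Lambda\min(1,\rho)$. For each $a>0$ we obtain

$$E_\tau\{\Lambda^a(1+\kappa^{1/2}\rho)^a\}\le\frac{C_{a,j}}{\mu_\tau}\int_0^\infty\frac{\Lambda^{2a+C-j/16}}{(1+\kappa^{1/2}\rho)^2}\,w(t)\,dt,$$

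where $C$ does not depend on $j$.

Take $j$ large. By regularity of $w$, the integral over $t\ge1$ is at most $Cw(\bar\tau)\bar\tau\kappa^{-1/2}\le C\mu_\tau$. For $t<1$ we have $\Lambda=\bar\tau$, and $\mu_\tau\ge c\bar\tau^{-C}$, so the rest is also at most $C\mu_\tau$. This proves (i).

The Kullback–Leibler divergence of $P_\tau$ from $P_{\tau'}$ is at most $C_T\sum\sigma_k^2$. It is at least the divergence between Bernoulli laws with means $E_\tau(X)$ and $E_{\tau'}(X)$, which is at least $E_\tau(X)\log\{1/E_{\tau'}(X)\}-\log2$. This proves (ii). $\square$

In particular, $F(\bar t)=O_*\{F(\bar\tau)\}$ for regular $F$. Since $s_k(t)-s_k(\tau)=(\omega_k-1)v_k(t)$, Lemma 1 and (4) also give

$$\|(S_t-S_\tau)x\|^2=O_*(g/\kappa),\qquad g=g(\tau)=\sum_ks_k(\bar\tau)^2v_k(\tau)\le C\kappa.\tag{6}$$

Thus $\|\hat z-S_\tau x\|=O_*(1)$, and $R(\tau,\hat z)\le C$ for $m\ge m_0$.

## 3. ADMISSIBILITY OF POSTERIOR MEANS

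### 3.1. A lower bound for the risk

The dividing line between the two cases will be

$$\int_1^\infty\frac{\tau^{\beta-2}}{w(\tau)}\,d\tau=\infty.\tag{7}$$

We first bound the possible gain by the method of Blyth (1951). The symmetrisation in the next proof is due to Eaton (1992).

**Lemma 2.** *Assume Conditions A and B. Let $h\ge0$ be Lipschitz, constant on $[0,1]$ and zero outside a bounded interval $I$. Suppose that $\tau|h'(\tau)|\le D(\tau)$ for $\tau\ge1$, where $D$ is regular. Then, for $m\ge m_0$ and every estimator $\tilde z$,*

$$\int h^2w\,\{R(\tau,\hat z)-R(\tau,\tilde z)\}\,d\tau\le C\int_Iw(\tau)D(\bar\tau)^2\frac{g(\tau)}{\kappa(\tau)^2}\,d\tau.\tag{8}$$

*Here $C$ and $m_0$ depend on $D$ only through its regularity constants.*

**Proof.** The left-hand side is maximised by the posterior mean $\hat z_h$ under the prior $h^2w$. The maximum is $E_0[ZE\{h(t)^2\mid x\}\|\hat z_h-\hat z\|^2]$. Now

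$$E\{h(t)^2\mid x\}(\hat z_h-\hat z)=\tfrac12E[\{h(t)^2-h(t')^2\}(S_t-S_{t'})x\mid x],$$

and $E[\{h(t)+h(t')\}^2\mid x]\le4E\{h(t)^2\mid x\}$. By the Cauchy–Schwarz inequality, the maximum is at most

$$\iint w(\tau)w(t)\{h(t)-h(\tau)\}^2E_0\{Z^{-1}L_\tau L_t\|(S_t-S_\tau)x\|^2\}\,dt\,d\tau .$$

The integrand is symmetric and vanishes unless $\tau$ or $t$ is in $I$. The double integral is therefore at most

$$2\int_Iw(\tau)E_\tau[\{h(t)-h(\tau)\}^2\|(S_t-S_\tau)x\|^2]\,d\tau .$$

Finally, $|h(t)-h(\tau)|\le C\Lambda^C\rho D(\bar\tau)=O_*\{D(\bar\tau)\kappa^{-1/2}\}$, and (6) completes the proof. $\square$

**Theorem 1.** *Assume Conditions A and B, with $\delta_0$ known and $m_0\le m\le\infty$.*

(i) *Let $T\ge2$ and $\epsilon\ge0$. If $R(\tau,\tilde z)\le R(\tau,\hat z)+\epsilon$ on $[T/2,4T]$, then for some $\tau\in[T,2T]$,*

$$R(\tau,\tilde z)\ge R(\tau,\hat z)-C\{\kappa(T)^{-1}+\epsilon\}.$$

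(ii) *If (7) holds, then $\hat z$ is admissible when $m=\infty$. It is also asymptotically admissible along any sequence of designs with $m\to\infty$ and fixed $(\beta,c_0)$.*

**Proof.** For (i), let $h$ be the trapezoidal function equal to one on $[T,2T]$ and zero outside $[T/2,4T]$. We may take $D$ constant, so the right-hand side of (8) is at most $CTw(T)/\kappa(T)$. Since $w$ has the order of $w(T)$ on this interval, the claim follows.

For (ii), let $G_T=\int_2^T\tau^{\beta-2}w(\tau)^{-1}d\tau$, which tends to infinity with $T$. Set $h=1$ on $[0,2]$, $h'=-\tau^{\beta-2}/(G_Tw)$ on $(2,T)$, and $h=0$ thereafter. Take $D=\tau^{\beta-1}/(G_Tw)$. Once $m\ge T^\beta$, the right-hand side of (8) is at most $C(1+G_T)/G_T^2$.

Suppose that $\tilde z$ satisfies (2), and put $\Delta=\tilde z-\hat z$. The estimator $(\hat z+\tilde z)/2$ has risk

$$\tfrac12R(\tau,\hat z)+\tfrac12R(\tau,\tilde z)-\tfrac14E_\tau\|\Delta\|^2 .$$

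Apply (8) to this estimator, pass to the limit along the sequence, and then let $T\to\infty$. This gives $\int_1^2wE_\tau\|\Delta\|^2d\tau\to0$. Thus $E_{\tau'}\|\Delta\|^2\to0$ along some sequence of values $\tau'\in[1,2]$. By Lemma 1(ii), $\|\Delta\|\to0$ in $P_\tau$-probability for each fixed $\tau$.

The norm of $e=\hat z-S_\tau x$ has bounded fourth moment, and

$$\|e+\Delta\|^2-\|e\|^2\ge-2\|e\|\min(\|\Delta\|,\|e\|).$$

Hence $\liminf\{R(\tau,\tilde z)-R(\tau,\hat z)\}\ge0$, which proves asymptotic admissibility. A constant sequence with $m=\infty$ gives admissibility. $\square$

**Remark 1.** For a fixed design with $m_0\le m<\infty$, the function $\bar\tau g(\tau)$ is bounded. Suppose that $\int_1^\infty\{\tau w(\tau)\}^{-1}d\tau=\infty$. The same proof, with $h'$ proportional to $-1/(\tau w)$, then shows that $\hat z$ is admissible. This covers all power priors with $-1\le a_1<0$. Any improvement on these priors for finite $m$ must therefore be paid for somewhere, and a remainder term in Theorem 2 below is unavoidable.

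### 3.2. An improved estimator

Suppose now that (7) fails. We shall subtract from $\hat z$ a small weighted posterior average of fitted values. For a weight $f$ on $[1,\infty)$, define $U=(\tau wf)'/w$. We need $f$ to be positive and continuously differentiable, with $U$ regular and

$$|\tau f'/f|\le C,\qquad f\le C\tau^{-\beta},\qquad U\ge c(\tau^\beta f^2+\tau^{-\beta/4}f).\tag{9}$$

Such a weight exists. Put

$$J(\tau)=\int_\tau^\infty\frac{u^{\beta-2}}{w(u)}\,du,\qquad f(\tau)=\frac{\exp(-\tau^{-\beta/4})}{\tau w(\tau)J(\tau)}.$$

Integration over $[\tau,2\tau]$ shows that $J\ge c\tau^{\beta-1}/w$, which gives the first two inequalities in (9). Differentiation gives

$$U=\exp(\tau^{-\beta/4})\tau^\beta f^2+\tfrac14\beta\tau^{-\beta/4}f,$$

which is regular and satisfies the third. If

$$w(\tau)=\tau^{-a_1-1}\exp(-b/\tau)\quad(b\ge0)\tag{10}$$

and $a_1<-\beta$, we use the simpler choice $f=\tau^{-\beta}$. Then $U=(-a_1-\beta+b/\tau)\tau^{-\beta}$, and (9) again holds.

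The weight must be cut off at both ends. Let $\chi$ be smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Put $B=2(2c_0^2)^\beta$ and $t_m=\{m/(2B)\}^{1/\beta}$, with $t_\infty=\infty$. Define

$$f_m(t)=\chi(t)\{1-\chi(2t/t_m)\}f(t),\qquad U_m=(twf_m)'/w,$$

both being zero for $t\le1$. For $t\ge t_m/2$ we have $|U_m|+U\le Cf\le C/m$. Hence, provided that $t_m\ge4$,

$$U_m(t)\ge U(t)1(t\ge2)-C/m\quad(t\ge0).\tag{11}$$

**Lemma 3.** *Under Conditions A and B, for $m_0\le m\le\infty$ and all $\tau\ge0$,*

$$E_\tau\{f_m(t)\langle S_tx,\hat z-S_\tau x\rangle\}=2E_\tau\{U_m(t)\}.$$

**Proof.** The function $F_k(x)=E\{f_m(t)s_k(t)\mid x\}$ is bounded, and

$$\partial F_k/\partial x_k=-x_k\,\mathrm{cov}\{f_m(t)s_k(t),v_k(t)\mid x\}.$$

The $k$th coordinate of $\hat z-S_\tau x$ is $[v_k(\tau)-E\{v_k(t)\mid x\}]x_k$. By Stein's (1981) identity, $E_\tau\{v_k(\tau)x_k^2F_k\}=E_\tau\{\partial(x_kF_k)/\partial x_k\}$. The $k$th coordinate therefore contributes

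$$E_\tau[f_m(t)s_k(t)\{1-v_k(t)x_k^2\}]$$

to the left-hand side. Summing over $k$ gives $-2E_\tau\{f_m(t)\,t\,\partial\log L_t/\partial t\}$.

To justify the summation when $m=\infty$, note that $s_k(t)\{1-v_k(t)x_k^2\}$ differs from $t\sigma_k(1-x_k^2)$ by at most $2t^2\sigma_k^2(1+x_k^2)$. The series $\sum\sigma_k(1-x_k^2)$ and $\sum\sigma_k^2(1+x_k^2)$ converge in mean square, and $t$ has all moments by Lemma 1.

Integration by parts in $t$ now gives the result. There is no boundary term when $m<\infty$. When $m=\infty$, the function $twf_mL_t$ almost surely has an integrable derivative, and so has a limit at infinity. The limit is zero because $f_m$ is bounded and $wL_t$ is integrable. $\square$

Lemma 3 shows that moving against $f_m(t)S_tx$ lowers the risk to first order, up to a term of order $1/m$. However, $\|S_tx\|^2$ is at least of order $t$, because of the lowest frequencies, whereas (9) allows only order $t^\beta$. We therefore shorten the vector while almost preserving its inner products with differences of nearby fits.

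Let $\psi_t$ be the orthogonal projection of $S_tx$ onto the span of

$$e_1=S_t(I-S_t)x,\qquad e_2=S_t^2(I-S_t)x .$$

This is the plane spanned by the first two derivatives of the smoothing path $t\mapsto S_tx$.

**Lemma 4.** *Under Conditions A and B, with both left-hand sides set to zero unless $1\le t\le t_m$,*

$$\|\psi_t\|^2=O_*(\kappa),\qquad\langle S_tx-\psi_t,(S_{t'}-S_\tau)x\rangle=O_*(\kappa^{-1/2}).$$

**Proof.** With $s_k$ and $v_k$ evaluated at $t$,

$$\|\psi_t\|^2=\sup_{\alpha_1^2+\alpha_2^2=1}\frac{\{\sum s_k^2v_k(\alpha_1+\alpha_2s_k)x_k^2\}^2}{\sum s_k^2v_k^2(\alpha_1+\alpha_2s_k)^2x_k^2}.\tag{12}$$

By (3) and (4), the supremum of the numerator is $O_*(\kappa^2)$.

For the denominator, let $l=\min(\bar\tau,t_m)^\beta$, which has the order of $\kappa$. Consider the blocks of indices $K_1=(l,2l]$ and $K_2=(Bl,2Bl]$. They do not extend beyond $m$, and the choice of $B$ ensures that $\sigma_{k'}\le\sigma_k/2$ for $k\in K_1$ and $k'\in K_2$. For $1\le t\le t_m$ we have $c/\Lambda\le t\sigma_k\le C\Lambda$ on both blocks. It follows that $s_kv_k\ge c/\Lambda$ there, and that

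$$s_k-s_{k'}=t(\sigma_k-\sigma_{k'})v_kv_{k'}\ge c\Lambda^{-2}\quad(k\in K_1,\ k'\in K_2).$$

If $|\alpha_1+\alpha_2s|\le\epsilon$ at two points of $[0,1]$ a distance $\delta$ apart, then $1\le|\alpha_1|+|\alpha_2|\le5\epsilon/\delta$. Thus $|\alpha_1+\alpha_2s_k|\ge c\Lambda^{-2}$ throughout at least one block. Since $x_k^2\ge\xi_k^2$, the denominator in (12) is at least

$$c\Lambda^{-6}\min_{i=1,2}\sum_{k\in K_i}\xi_k^2 .$$

The blocks are not random. The inverse moments of the chi-squared distribution therefore bound any given moment of $\|\psi_t\|^2/\kappa$, once $l$ exceeds a constant depending on the order of that moment. For smaller $l$ and large $m$, $\bar\tau$ is bounded, and we use instead

$$\|\psi_t\|^2\le\|S_tx\|^2\le2t^2\bar\tau\sum\sigma_k^2\xi_k^2\le2\Lambda^2\min(t,\bar\tau)^3\sum\sigma_k^2\xi_k^2 .\tag{13}$$

This proves the first claim.

For $u\ge0$ and $\zeta=(u-t)/t$, we have $s_k(u)-s_k(t)=\zeta s_k(t)v_k(u)$ and $v_k(u)=v_k(t)/\{1+\zeta s_k(t)\}$. These give the exact expansion

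$$(S_u-S_t)x=\zeta e_1-\zeta^2e_2+\zeta^3S_t^3(I-S_u)x .$$

The first two terms are orthogonal to $S_tx-\psi_t$. Writing $V=\sum s_k(t)^2v_k(u)x_k^2$, we obtain

$$|\langle S_tx-\psi_t,(S_u-S_t)x\rangle|\le|\zeta|^3(V+\|\psi_t\|V^{1/2}).$$

For both $u=\tau$ and $u=t'$, Lemma 1, (3) and (4) give $\zeta=O_*(\kappa^{-1/2})$ and $V=O_*(\kappa)$. Subtracting the two inner products proves the second claim. $\square$

For constants $t_0\ge2$ and $\epsilon>0$, define

$$z^*=\hat z-\epsilon\phi,\qquad\phi=\int_0^{t_0}f_m(t)S_tx\,\Pi(dt)+\int_{t_0}^\infty f_m(t)\psi_t\,\Pi(dt).\tag{14}$$

**Theorem 2.** *Assume Conditions A and B, with $\delta_0$ known, and suppose that (7) fails. There are $t_0$ and $\epsilon$, depending only on $(\beta,c_0,w)$, such that for $m_0\le m\le\infty$,*

$$R(\tau,z^*)\le R(\tau,\hat z)-cU(\bar\tau)+C/m\quad\text{for all }\tau\ge0.\tag{15}$$

*Here $U>0$, and $C/m$ is zero when $m=\infty$. For the prior (10) with $a_1<-\beta$, we may replace $U(\bar\tau)$ by $\bar\tau^{-\beta}$.*

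**Proof.** We have

$$R(\tau,z^*)-R(\tau,\hat z)=-2\epsilon E_\tau\langle\phi,\hat z-S_\tau x\rangle+\epsilon^2E_\tau\|\phi\|^2.\tag{16}$$

We first show that, for some $c_1>0$,

$$E_\tau\{U(t)1(t\ge2)\}\ge c_1U(\bar\tau)\quad(\tau\ge0).\tag{17}$$

By Lemma 1(i), there is a $K\ge1$ such that $\Lambda\le K$ with probability at least $\frac12$, whatever the value of $\tau$. For $\tau\ge2K$ this event implies $t\ge2$, and regularity of $U$ gives (17). At $\tau=2K$, the statistic $\Pi([2,2K^2])$ has mean at least $\frac12$. By Lemma 1(ii), its mean is bounded away from zero for all $\tau\le2K$. This proves (17) in the remaining range.

Since $\hat z=E(S_{t'}x\mid x,t)$, Lemma 3 gives

$$E_\tau\langle\phi,\hat z-S_\tau x\rangle=2E_\tau\{U_m(t)\}-E_\tau\{f_m(t)1(t>t_0)\langle S_tx-\psi_t,(S_{t'}-S_\tau)x\rangle\}.$$

For $t_0<t\le t_m$ we have $\kappa(t)=t^\beta$, so (9) implies that

$$f_m(t)\kappa(\tau)^{-1/2}\le\Lambda^{\beta/2}f(t)t^{-\beta/2}\le Ct_0^{-\beta/4}\Lambda^CU(\bar\tau).$$

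By Lemma 4, the last expectation is therefore at most $Ct_0^{-\beta/4}U(\bar\tau)$ in absolute value, where $C$ does not depend on $t_0$. Fix $t_0$ so that $Ct_0^{-\beta/4}\le c_1$. Then (11) and (17) give

$$E_\tau\langle\phi,\hat z-S_\tau x\rangle\ge c_1U(\bar\tau)-C/m .$$

Finally, apply Jensen's inequality to $\|\phi\|^2$, using (13) for $t\le t_0$ and Lemma 4 for $t>t_0$. Together with (9), this gives

$$E_\tau\|\phi\|^2\le Cf(\bar\tau)^2\kappa(\tau)\le C_1U(\bar\tau).$$

Taking $\epsilon=c_1/C_1$ in (16) proves (15). $\square$

### 3.3. Inverse gamma priors and priors on degrees of freedom

**Corollary 1.** *Assume Conditions A and B, with $m=\infty$ and $\delta_0$ known.*

(i) *The posterior mean is admissible if and only if (7) holds. Otherwise $z^*$ has strictly smaller risk at every $\tau\ge0$.*

(ii) *Let $\delta_1$ have the prior (1), with either $b_1>0$, or $b_1=0$ and $a_1<0$. The posterior mean is admissible if and only if $a_1\ge-\beta$.*

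(iii) *Let $\beta<1$, and give the effective degrees of freedom the prior density $\mathrm{df}^{\,a}$, where $a>-1$. The posterior mean is admissible if and only if $a\le0$.*

**Proof.** Part (i) combines Theorems 1 and 2. In (ii), the prior for $\tau$ has the form (10), so the integrand in (7) has order $\tau^{\beta+a_1-1}$.

In (iii), $w(\tau)=\mathrm{df}(\tau)^a\sum\sigma_kv_k(\tau)^2$. This is integrable near zero and satisfies $|\tau w'/w|\le|a|+2$. By Condition A, it has order $\tau^{\beta(a+1)-1}$ for $\tau\ge1$, so the integrand in (7) has order $\tau^{-a\beta-1}$. $\square$

For power priors with $a_1<-\beta$ and $\beta<1$, the two theorems also determine the size of the possible improvement. For $\tau\ge1$, the estimator $z^*$ saves at least $c\delta_0/\mathrm{df}(\tau)$ in total squared error whenever $\mathrm{df}(\tau)\le cm$, and it never loses more than $C\delta_0/m$. By Theorem 1(i), no estimator whose losses are of order $\delta_0/m$ can save a larger order than $\delta_0/\mathrm{df}(\tau)$ throughout an interval $[T,2T]$.

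### 3.4. Two unknown variance components

We now take $m<\infty$ and give both variances the priors (1) with $b_0=b_1=0$. For large $m$, Theorem 3 of Speckman & Sun (2003) states that the posterior is almost surely proper if and only if the following holds.

**Condition C.** We have $a_1<0$, and either $a_0<0$ or $N>n$.

Put $M=N-p$, $\gamma=\frac12M+a_0+a_1$ and $Q_t=\mathrm{SSE}/\delta_0+\sum v_k(t)x_k^2$. After the error variance is integrated out, the posterior of $\tau$ is

$$\Pi^\circ(dt)\propto w(t)L_t^\circ\,dt,\qquad w(t)=t^{-a_1-1},\qquad L^\circ_t=(Q_t/Q_0)^{-\gamma}\prod_kv_k(t)^{1/2}.$$

Let $\hat z^\circ$ and $z^{*\circ}$ be obtained from $\hat z$ and $z^*$ by replacing $\Pi$ with $\Pi^\circ$. The first is the fully Bayesian posterior mean. Since $\Pi^\circ$ is scale invariant and $\psi_t$ is homogeneous of degree one in $x$, neither estimator involves $\delta_0$ on the original scale, and their risks $R$ depend only on $\tau$. For other estimators, the definition of asymptotic admissibility is applied at every fixed $\delta_0$.

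**Theorem 3.** *Consider a sequence of designs with $m\to\infty$ satisfying Conditions A and C, with $\beta$, $c_0$, $a_0$ and $a_1$ fixed and $b_0=b_1=0$. Then $\hat z^\circ$ is asymptotically admissible if and only if $a_1\ge-\beta$. If $a_1<-\beta$, then uniformly on bounded sets of $\tau$,*

$$R(\tau,z^{*\circ})\le R(\tau,\hat z^\circ)-c\bar\tau^{-\beta}+o(1).$$

**Proof.** Take $\delta_0=1$. Put $t_*=\min(\bar t,1/\sigma_m)$ and $Y=\int t_*\,|\Pi^\circ-\Pi|(dt)$. It suffices to show that

$$\sup_{\tau\le T}E_\tau(Y^j)\to0\quad\text{for all }j\text{ and }T.\tag{18}$$

Indeed, $\|\psi_t\|\le\|S_tx\|\le t_*(\sum\sigma_k^2x_k^2)^{1/2}$ and $f_m$ is bounded. Thus (18) shows that replacing $\Pi$ by $\Pi^\circ$ changes each risk by $o(1)$, uniformly for $\tau\le T$. Theorems 1(ii) and 2 then give the result. A competitor that uses SSE is covered, because averaging it over SSE cannot increase its risk.

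For $\epsilon=1/(2T)$ and $\tau\le T$,

$$E_0(L_\tau^{1+\epsilon})=\prod_k(1+\tau\sigma_k)^{-\epsilon/2}(1-\epsilon\tau\sigma_k)^{-1/2}\le C_T .$$

By Hölder's inequality, we need only prove (18) under $P_0$. Constants may now also depend on $a_0$ and on the fixed exponents chosen below.

*Step 1: Every moment of $\int t_*^2\,d\Pi^\circ$ is bounded for large $m$.* Let $X_a=\int t_*^awL_t^\circ\,dt$. Adjoin to $x$ the $N-n$ error contrasts that make up SSE. The direction of the resulting vector has likelihood ratio

$$\ell_t=(Q_t/Q_0)^{-M/2}\prod_kv_k(t)^{1/2},$$

which is a conditional expectation of $L_t$ under $P_0$. For $t\le1$ we have $L_t^\circ\ge c\ell_t$ and

$$E_0(\ell_t^{-1})\le E_0(L_t^{-1})=\prod_k\{1-s_k(t)^2\}^{-1/2}\le C .$$

Jensen's inequality on $(0,1)$ then gives $E_0(X_0^{-1})\le C$.

To bound $X_a$, fix an integer $l$ with

$$r=\tfrac12l+a_0+a_1\ge a+3(|a_0|+1),$$

and let $m\ge2l$. Let $Q_t^-$ and $\ell_t^-$ be the versions of $Q_t$ and $\ell_t$ for the data without $x_1,\ldots,x_l$, so that $E_0(\ell_t^-)=1$. Put $Q^+=\mathrm{SSE}+\sum_{k>m/2}x_k^2$. From $Q_t\ge Q_t^-$ and Condition A,

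$$L_t^\circ\le C\bar t^{-l/2}\ell_t^-\left(\frac{Q_0^-}{Q_t^-}\right)^r\left(\frac{Q_0}{Q_0^-}\right)^\gamma,\qquad\frac{Q_0^-}{Q_t^-}\le C\,\frac{\bar t}{t_*}\,\frac{Q_0}{Q^+}.$$

Write $F=(Q_0/Q^+)^r(Q_0/Q_0^-)^\gamma$. The integrand of $X_a$ is at most $Cw(t)\ell_t^-F$ for $t\le1$, and at most

$$Ct^{a_0-1}t_*^{a-r}\ell_t^-F\tag{19}$$

for $t>1$.

If $a_0<0$, then $t^{a_0-1}$ is integrable on $(1,\infty)$, and we put $F_1=1$. If $a_0\ge0$, then $N>n$, and we put

$$F_1=1+\{Q_0/(m\,\mathrm{SSE})\}^{a_0+1}.$$

In the second case, (19) is at most $Ct^{-2}\ell_t^-F$ for $t\le1/\sigma_m$. For larger $t$, use $Q_0^-/Q_t^-\le Q_0/\mathrm{SSE}$ in $a_0+1$ of the $r$ powers. Since $t_*\ge cm^{1/2}$ there, the integrand is at most $Ct^{-2}\ell_t^-FF_1$. In both cases $X_a\le CFF_1F_2$, where $F_2$ is the integral of $\ell_t^-$ against a fixed integrable function and so has bounded mean.

The ratios $Q^+/Q_0$ and $Q_0^-/Q_0$ have beta distributions. Their moments show that $(Q_0/Q^+)^r$ and $(Q_0/Q_0^-)^{\gamma/4}$ have bounded means for large $m$. So does $\{Q_0/(m\,\mathrm{SSE})\}^{1/4}$ when $N>n$. By Hölder's inequality, $E_0(X_a^\theta)$ is bounded for $\theta=1/\{16(1+|a_0|)\}$, which does not depend on $a$. For $a\ge2$,

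$$\left(\int t_*^2\,d\Pi^\circ\right)^j\le(X_a/X_0)^{2j/a}.$$

Choosing $a\ge4j/\theta$ and using the Cauchy–Schwarz inequality completes the step. Lemma 1 gives the same bounds for $\Pi$.

*Step 2: $Y\to0$ in probability.* Fix $K\ge1$ and let $G_t=\sum s_k(t)x_k^2$. Since $\beta<2$,

$$\sup_{t\le K}G_t\le K\sum\sigma_kx_k^2=o_p(m^{1/2}).$$

Also $2\gamma/Q_0=1+O_p(M^{-1/2})$. Therefore, uniformly for $t\le K$,

$$\log(L_t^\circ/L_t)=-\gamma\log(1-G_t/Q_0)-\tfrac12G_t=o_p(1).$$

The two posteriors conditioned on $[0,K]$ thus approach each other in total variation. Once $1/\sigma_m\ge K$, Markov's inequality gives

$$Y\le o_p(1)+2K^{-1}\int t_*^2\,d(\Pi^\circ+\Pi).$$

As $K$ is arbitrary, $Y\to0$ in probability. Step 1 supplies the uniform integrability needed for (18). $\square$

Table 1 applies the theorem to the four noninformative priors that Speckman & Sun (2003, Table 1) list as giving proper posteriors. Splines of higher order on the line behave like the cubic spline.

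**Table 1.** *Asymptotic admissibility of the posterior mean for the designs of § 2.2. The last two priors require $N>n$.*

| Prior | $(a_0,a_1)$ | Cubic spline, IAR(2): $\beta=\frac14$ | Linear spline, planar thin-plate spline of order 2: $\beta=\frac12$ | IAR(1) on a square lattice: $\beta=1$ |
|---|---|---|---|---|
| Constant on variances | $(-1,-1)$ | inadmissible | inadmissible | admissible |
| Constant on standard deviations | $(-\frac12,-\frac12)$ | inadmissible | admissible | admissible |
| $1/\delta_0$ | $(0,-1)$ | inadmissible | inadmissible | admissible |
| Limiting reference prior | $(0,-\frac12)$ | inadmissible | admissible | admissible |

For cubic splines without replication, a power prior gives both a proper posterior and an asymptotically admissible posterior mean exactly when $a_0<0$ and $-\frac14\le a_1<0$.

## 4. COMPUTATION

The improved estimator can be computed from posterior draws of $\eta=\delta_0/\delta_1$. Let $S=(W+\eta A)^{-1}W$, and let $P\bar y$ be the weighted least squares fit in the null space of $A$.

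**Algorithm 1.**

*Step* 1. Draw $\eta$ from its posterior and put $t=1/(\eta\lambda_1)$.

*Step* 2. Put $\psi=S\bar y-P\bar y$. If $t>t_0$, replace $\psi$ by its least squares fit, with weights $W$, on $S\bar y-S^2\bar y$ and $S^2\bar y-S^3\bar y$.

*Step* 3. Average $S\bar y-\epsilon f_m(t)\psi$ over the draws.

Each draw needs three applications of the smoother, so the extra cost is $O(n)$ per draw for splines and difference priors on the line. We have not evaluated the constants $t_0$ and $\epsilon$ numerically.

Theorem 1(i) supports the view that the choice of prior matters little when the fit has many degrees of freedom. The criterion (7) nevertheless excludes the usual defaults for cubic splines, and the simplest remedy is to take $a_1=-\beta$ or the uniform prior on the degrees of freedom. We have not shown that the posterior means from these priors themselves dominate those from heavier-tailed priors. With $\delta_0$ unknown, our comparison covers bounded ranges of $\tau$, and we do not know whether it extends to the whole range $\mathrm{df}(\tau)\le cm$.
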